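\documentclass[aps,pra,10pt,onecolumn,letterpaper]{revtex4-2}

\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Red}{Red}
\DeclareMathOperator{\Real}{Re}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\allowdisplaybreaks

\begin{document}

\title{Quantum Bayes' rule from conditioning on an optimal test:\\
a conditional limit theorem for noncommuting states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In classical probability theory, the minimum change principle is a theorem: a large sample conditioned on a convex constraint looks locally like the information projection of the prior, and hidden variables are updated by Bayes' rule. In quantum information theory the principle has been adopted as a postulate, and its different formulations give different rules. Here we prove a quantum conditional limit theorem for the Umegaki relative entropy. We consider many copies of a finite-dimensional, positive definite prior state, together with a closed convex set of states whose information projection does not commute with the prior. We condition, using the square-root state update, on passing a test that accepts the set at a fixed error level and whose probability under the prior is minimal up to a factor $1+o(1)$. We show that any fixed number of copies then converges to a tensor power of the information projection. Under a generic nonlattice condition, we also determine the joint limit with an arbitrary reference system. It is a mixture of tensor powers of rotated updates, and the weight is exactly the probability density that defines the universal recovery channel. Under the corresponding hypotheses, we obtain three consequences. A test with access to the inputs of a preparation channel produces the minimum change measurement of Liu and Wilde. A test on the outputs alone produces a different Bayes rule, which is linear in the evidence and is given by the integral pretty good measurement. Finally, the universal recovery channel is the outcome of rejection sampling.
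\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}

The minimum change principle says that a prior should be updated as little as new evidence allows. When change is measured by relative entropy and the evidence is a new distribution for the output of a channel, the principle gives Bayes' rule in the form due to Jeffrey~\cite{Jeffrey}. Classically, it needs no separate justification, because it follows from ordinary conditioning. Suppose that we condition a large independent and identically distributed (i.i.d.) sample on its empirical distribution lying in a suitably regular convex set. Then a few of the samples are distributed according to the element of that set closest to the prior in relative entropy. This is the conditional limit theorem, also called the Gibbs conditioning principle~\cite{VanCampenhoutCover,Csiszar}.

Quantum information theory has several candidates for Bayes' rule. Bai, Buscemi, and Scarani~\cite{Bai} formulated a quantum minimum change principle and solved it for the fidelity. Liu and Wilde~\cite{LiuWilde} solved it for the relative entropy, when the forward process is a preparation and the reverse process is a measurement. Their optimal measurement depends on the reference state that plays the role of the evidence, and it includes the pretty good measurement and the Fermi--Dirac thermal measurement~\cite{LiuWildeFD} as special cases. They suggested that its operational meaning should be sought in the quantum Sanov theorem~\cite{Bjelakovic,Noetzel}. Consistency axioms lead instead to the Petz map~\cite{Petz,Surace}. The theory of recoverability leads to yet another answer, the universal recovery channel~\cite{Wilde,Junge}, which averages rotated Petz maps against the probability density
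\begin{equation}
\beta_0(t)\coloneqq\frac{\pi}{2\left(\cosh(\pi t)+1\right)}.\label{eq:beta0}
\end{equation}
This density entered the subject through complex interpolation.

It is natural to ask which rule, if any, is followed by a quantum system that is actually conditioned on evidence. The first difficulty is to choose the event. The projections commonly used to prove the quantum Sanov theorem commute with the prior, and so they cannot produce a state that does not commute with it. Recently, Liu and Hayashi~\cite{LiuHayashi} proved conditional limit theorems for a sample measured by highest-weight tomography. Their limits are governed by minimizers of Keyl's reverse relative entropy, which differs from the Umegaki relative entropy for noncommuting states. To the best of our knowledge, no conditional limit theorem has been established for the Umegaki relative entropy in the noncommuting case.

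\subsection{Summary of contributions}

We take the evidence to be the passing of an optimal test in the quantum Sanov problem. Let $\omega_{RB}$ be a finite-dimensional prior state whose marginal $\sigma$ on $B$ is positive definite. Let $\rho_\star$ minimize $D(\rho\|\sigma)$ over a closed convex set $\mathcal{C}$, and suppose that $[\rho_\star,\sigma]\neq0$. Among the tests on $B^n$ that accept every member of $\mathcal{C}$ at a fixed error level, choose one that is least likely to be passed under the prior, up to a factor $1+o(1)$. Condition on passing it, with the square-root state update.

Our main result (Theorem~\ref{thm:main}) states that the first $k$ copies of $B$ converge to $\rho_\star^{\otimes k}$. If a nonlattice condition holds as well, which is the case for almost every pair $(\rho_\star,\sigma)$, then the first $k$ copies of $RB$ converge to
\begin{equation}
\int_{-\infty}^{\infty}dt\,\beta_0(t)\left(\rho_\star^{\frac{1+it}{2}}\sigma^{-\frac{1+it}{2}}\,\omega_{RB}\,\sigma^{-\frac{1-it}{2}}\rho_\star^{\frac{1-it}{2}}\right)^{\otimes k}.\label{eq:intro-limit}
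\end{equation}
The limit is thus random, even though the minimizer is unique. Conditioning selects one rotation parameter $t$ for the whole sample, and $\beta_0$ is its probability density.

We then apply the theorem to quantum statistical inference, in each case under its hypotheses. If the test can access both the inputs and the outputs of a preparation channel, then the conditional state is the optimal reverse process of~\cite{LiuWilde} (Corollary~\ref{cor:min-change}). This gives an operational meaning to their optimal measurement itself, and not only to the optimal value. If the test can access only the outputs, as in retrodiction, then the posterior is given by a single measurement that does not depend on the reference state (Corollary~\ref{cor:bayes}). This restores a basic feature of the classical rule. For a general channel, we find that the universal recovery channel is what one obtains by guessing the environment at random and keeping the guess if it passes an optimal test (Corollary~\ref{cor:recovery}).

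Mixtures like~\eqref{eq:intro-limit} have appeared before in entropy inequalities~\cite{Junge,SBT} and in the Uhlmann theorem for relative entropy~\cite{MSR}. The closest earlier link to hypothesis testing is the operator layer cake theorem of Cheng and Liu~\cite{ChengLiu}, which writes the derivative of the operator logarithm as an integral of Neyman--Pearson projections. When $\mathcal{C}$ is a single state, it implies that the $R$ marginal of~\eqref{eq:intro-limit} is an average of posteriors over all thresholds. It does not identify the posterior for a given test or the state left on $B$, and it does not treat convex sets.

\subsection{Paper organization}

Section~\ref{sec:theorem} defines the conditioning experiment, states Theorem~\ref{thm:main}, and discusses its assumptions. Section~\ref{sec:special} treats the special cases described above, and Section~\ref{sec:conclusion} lists some open questions. The appendices contain the proof of Theorem~\ref{thm:main}.

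\section{Conditional limit theorem for quantum relative entropy}\label{sec:theorem}

\subsection{Prior state and evidence}

Let $\omega_{RB}$ be a state of finite-dimensional systems, and suppose that $\sigma\coloneqq\Tr_R[\omega_{RB}]$ is positive definite. The system $B$ has dimension $d$ and is available for measurement. The system $R$, which can be trivial, is the one about which we draw an inference.

Let $\mathcal{C}$ be a nonempty closed convex set of states of $B$. The information projection of $\sigma$ onto $\mathcal{C}$ is the unique state $\rho_\star\in\mathcal{C}$ achieving
\begin{equation}
D_\star\coloneqq\min_{\rho\in\mathcal{C}}D(\rho\|\sigma),\qquad D(\rho\|\sigma)\coloneqq\Tr[\rho(\ln\rho-\ln\sigma)].
\end{equation}
It need not have full rank. Complex powers of positive semidefinite operators are taken on their supports.

A test on $B^n$ is an operator $T$ with $0\leq T\leq I$. Fix $\varepsilon\in(0,1)$. We call $T$ \emph{admissible} if
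\begin{equation}
\Tr[T\rho^{\otimes n}]\geq1-\varepsilon\qquad\text{for all }\rho\in\mathcal{C}.
\end{equation}
Let $p_n>0$ be the minimum of $\Tr[T\sigma^{\otimes n}]$ over admissible tests. The quantum Sanov theorem identifies $D_\star$ as the exponent of $p_n$~\cite{Bjelakovic}. We call a sequence $(T_n)_n$ of admissible tests \emph{asymptotically optimal} if
\begin{equation}
\lim_{n\to\infty}\frac{\Tr[T_n\sigma^{\otimes n}]}{p_n}=1.\label{eq:optimal}
\end{equation}
Note that these tests depend on the prior $\sigma$.

\subsection{Conditional state}

Suppose that $n$ copies of $\omega_{RB}$ are prepared and that $B^n$ passes the test $T_n$. With the square-root state update, the first $k$ copies of $RB$ are left in the state
\begin{equation}
\omega_n^{(k)}\coloneqq\frac{\Tr_{k+1,\ldots,n}\!\left[\sqrt{T_n}\,\omega_{RB}^{\otimes n}\sqrt{T_n}\right]}{\Tr[T_n\sigma^{\otimes n}]}.
\end{equation}
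Its marginal on $R^k$ depends only on $T_n$, and not on the choice of state update. For $t\in\mathbb{R}$, define
\begin{equation}
K_t\coloneqq\rho_\star^{\frac{1+it}{2}}\sigma^{-\frac{1+it}{2}},\qquad\omega_t\coloneqq(I_R\otimes K_t)\,\omega_{RB}\,(I_R\otimes K_t)^\dagger.
\end{equation}
Each $\omega_t$ is a state whose marginal on $B$ equals $\rho_\star$.

\subsection{Limit of the conditional state}

Given spectral decompositions $\rho=\sum_ir_i|\varphi_i\rangle\!\langle\varphi_i|$ and $\sigma=\sum_js_j|e_j\rangle\!\langle e_j|$, the Nussbaum--Szko{\l}a log-likelihood ratio~\cite{NS} is the random variable
\begin{equation}
Y_\rho=\ln\frac{r_i}{s_j}\quad\text{with probability }r_i\left|\langle\varphi_i|e_j\rangle\right|^2.
\end{equation}
We call the pair $(\rho,\sigma)$ \emph{nonlattice} if the values of $Y_\rho$ are not contained in any arithmetic progression. If $\sigma$ is not maximally mixed, then almost every state $\rho$ forms a nonlattice pair with $\sigma$ and does not commute with it.

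\begin{thm}\label{thm:main}
Let $\omega_{RB}$, $\sigma>0$, $\mathcal{C}$, and $\varepsilon\in(0,1)$ be as above, and suppose that $[\rho_\star,\sigma]\neq0$. Let $(T_n)_n$ be asymptotically optimal, and fix $k\in\mathbb{N}$.
\begin{enumerate}
\item The trace distance from $\omega_n^{(k)}$ to the closed convex hull of $\{\omega_t^{\otimes k}:t\in\mathbb{R}\}$ tends to zero. In particular,
\begin{equation}
\lim_{n\to\infty}\Tr_{R^k}\!\left[\omega_n^{(k)}\right]=\rho_\star^{\otimes k}.\label{eq:gibbs}
\end{equation}
\item If the pair $(\rho_\star,\sigma)$ is also nonlattice, then
\begin{equation}
\lim_{n\to\infty}\omega_n^{(k)}=\int_{-\infty}^\infty dt\,\beta_0(t)\,\omega_t^{\otimes k}.\label{eq:main}
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
See Appendices~\ref{app:prelim}--\ref{app:proof}.
\end{proof}

The limit in~\eqref{eq:main} does not depend on $\varepsilon$, and it depends on $\mathcal{C}$ only through $\rho_\star$.

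The idea of the proof is as follows. Up to a negligible error, an optimal test is the projection onto the positive eigenspace of $F-\gamma\sigma^{\otimes n}$, where $F$ is a least favorable mixture of tensor powers. The conditional state lives in a thin layer at the boundary of the acceptance region. An exact identity shows that the profile of this layer is
\begin{equation}
f(u)\coloneqq\frac{1}{2\cosh(u/2)},\label{eq:f}
\end{equation}
whose square is minus the derivative of the Fermi--Dirac function. Noncommutativity provides a ladder operator that translates the layer into the interior of the acceptance region, without touching the first $k$ copies. There, a few copies can be factored out, and the state can be computed. The density $\beta_0$ appears as the squared Fourier transform of $f$, up to scaling.

\subsubsection{Role of the assumptions}

\begin{rem}
The assumption $[\rho_\star,\sigma]\neq0$ cannot be dropped. Let $\mathcal{C}=\{|0\rangle\!\langle0|\}$ and $\sigma=\operatorname{diag}(s,1-s)$, with $1/2<s<1$. Then $p_n=(1-\varepsilon)s^n$, and the projections onto the vectors $\sqrt{1-\varepsilon}\,|0\rangle^{\otimes n}+\sqrt{\varepsilon}\,|1\rangle^{\otimes n}$ are asymptotically optimal. They leave each copy in the state $\operatorname{diag}(1-\varepsilon,\varepsilon)\neq\rho_\star$. The classical theorem avoids this by allowing only diagonal tests.
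\end{rem}

\begin{rem}
Condition~\eqref{eq:optimal} cannot be replaced by optimality of the exponent. With $Z$ defined in Appendix~\ref{app:Z}, consider the spectral projection $\{Z\geq nD_\star-c\sqrt n\}$. By Lemma~\ref{lem:Z}, it is admissible when the constant $c$ is large, and its probability under the prior is at most $e^{-nD_\star+c\sqrt n}$. However, it commutes with $\sigma^{\otimes n}$. The conditional state of one copy therefore commutes with $\sigma$ and cannot converge to $\rho_\star$.
\end{rem}

\section{Special cases of Theorem~\ref{thm:main}}\label{sec:special}

Throughout this section, $\varepsilon\in(0,1)$ and $k$ are fixed, and conditioning refers to an asymptotically optimal sequence of tests with the square-root state update.

\subsection{Constraint on an expectation value}

\begin{cor}
Let $\sigma>0$, let $H$ be an observable with $[H,\sigma]\neq0$, and let $\Tr[H\sigma]<E<\lambda_{\max}(H)$. Set $\mathcal{C}=\{\rho:\Tr[H\rho]\geq E\}$. Then the conditional state of $B^k$ converges to $\rho_\star^{\otimes k}$, where
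\begin{equation}
\rho_\star=\frac{e^{\ln\sigma+\lambda H}}{\Tr[e^{\ln\sigma+\lambda H}]}\label{eq:esscher}
\end{equation}
and $\lambda>0$ is determined by $\Tr[H\rho_\star]=E$.
\end{cor}

\begin{proof}
By the Gibbs variational principle, the state in~\eqref{eq:esscher} is the information projection. It does not commute with $\sigma$ because $[\ln\rho_\star,\sigma]=\lambda[H,\sigma]$. Now apply~\eqref{eq:gibbs}.
\end{proof}

The state in~\eqref{eq:esscher} is known as the quantum Esscher transform of $\sigma$~\cite{Qiu}. Measuring $H$ on every copy would not produce it, since the resulting state commutes with $H$.

\subsection{Minimum change measurement}

We now adopt the setting of~\cite{LiuWilde}. An input $x$ from a finite alphabet is drawn with probability $p(x)$, and a state $\rho_x$ is prepared. Set $\sigma_x\coloneqq p(x)\rho_x$ and $\sigma\coloneqq\sum_x\sigma_x$. Given a reference state $\tau$ and a positive operator-valued measure (POVM) $M=(M_x)_x$, the forward and reverse processes are described by
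\begin{equation}
Q_{\mathrm{fwd}}\coloneqq\sum_x\sigma_x\otimes|x\rangle\!\langle x|,\qquad Q_{\mathrm{rev}}(M)\coloneqq\sum_x\tau^{\frac12}M_x\tau^{\frac12}\otimes|x\rangle\!\langle x|.
\end{equation}
Suppose that $\tau>0$ and $\sigma_x>0$ for all $x$. Theorem~1 of~\cite{LiuWilde} states that $D(Q_{\mathrm{rev}}(M)\|Q_{\mathrm{fwd}})$ is uniquely minimized by
\begin{equation}
M_x^\star=\tau^{-\frac12}e^{\ln\sigma_x-A^\star}\tau^{-\frac12},
\end{equation}
where the Hermitian operator $A^\star$ solves $\sum_xe^{\ln\sigma_x-A^\star}=\tau$.

\begin{cor}\label{cor:min-change}
Suppose that $\tau>0$, $\sigma_x>0$ for all $x$, and $[\tau,\sigma]\neq0$. Condition $Q_{\mathrm{fwd}}^{\otimes n}$ on a test of both inputs and outputs, with $\mathcal{C}=\{Q_{\mathrm{rev}}(M):M\text{ is a POVM}\}$. Then the state of $k$ copies converges to $Q_{\mathrm{rev}}(M^\star)^{\otimes k}$.
\end{cor}

\begin{proof}
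We apply~\eqref{eq:gibbs} to the joint system, with prior $Q_{\mathrm{fwd}}$ and information projection $Q_{\mathrm{rev}}(M^\star)$. If these two states commuted, then $A^\star$ would commute with every $\sigma_x$. Then $\tau=\sigma e^{-A^\star}$ would commute with $\sigma$, contrary to the assumption.
\end{proof}

\subsection{Integral pretty good measurement}

The test in Corollary~\ref{cor:min-change} can read the inputs. In statistical inference, however, the inputs are hidden and only the outputs can be tested. Let $X_1,\ldots,X_n$ denote the inputs.

\begin{cor}\label{cor:bayes}
Suppose that $\sigma,\tau>0$, $[\tau,\sigma]\neq0$, and $(\tau,\sigma)$ is nonlattice. Condition $Q_{\mathrm{fwd}}^{\otimes n}$ on a test of the outputs alone, with $\mathcal{C}=\{\tau\}$ or any closed convex set whose information projection is $\tau$. Then the state of $k$ copies converges to $\int dt\,\beta_0(t)\,Q_{\mathrm{rev}}(M^{(t)})^{\otimes k}$, where
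\begin{equation}
M_x^{(t)}\coloneqq\tau^{\frac{it}{2}}\sigma^{-\frac{1+it}{2}}\sigma_x\,\sigma^{-\frac{1-it}{2}}\tau^{-\frac{it}{2}}.
\end{equation}
In particular,
\begin{equation}
\lim_{n\to\infty}\Pr[X_1=x\mid\text{the test is passed}]=\Tr[\overline{M}_x\tau],\qquad\overline{M}_x\coloneqq\int_0^\infty du\,(\sigma+uI)^{-1}\sigma_x(\sigma+uI)^{-1}.\label{eq:bayes}
\end{equation}
\end{cor}

\begin{proof}
Take $R$ to be the input register in~\eqref{eq:main}, so that $\omega_t=Q_{\mathrm{rev}}(M^{(t)})$. For $k=1$, trace out the output and use the identity $\int dt\,\beta_0(t)\,\sigma^{-\frac{1+it}{2}}\sigma_x\sigma^{-\frac{1-it}{2}}=\overline{M}_x$ from~\cite{SBT}.
\end{proof}

The POVM $(\overline{M}_x)_x$ is the integral pretty good measurement~\cite{BeigiTomamichel,ChengLiu}. The left-hand side of~\eqref{eq:bayes} is an ordinary conditional probability, so that no quantum version of Bayes' rule has been assumed in deriving it. The right-hand side is linear in $\tau$, as in Jeffrey's rule.

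\begin{rem}
The posteriors in Corollaries~\ref{cor:min-change} and~\ref{cor:bayes} differ in general. Take two noncommuting, positive definite qubit states $\rho_0$ and $\rho_1$ with equal determinants, and let $c\coloneqq p(1)/p(0)\neq1$. At $\tau=I/2$, both $\Tr[M_0^\star\tau]$ and $\Tr[\overline{M}_0\tau]$ have the form
\begin{equation}
\frac12\Tr[(I+N)^{-1}]=\frac{2+\Tr[N]}{2\left(1+\Tr[N]+c^2\right)},
\end{equation}
with $N=e^{\ln\sigma_1-\ln\sigma_0}$ in the first case \cite[Corollary~5]{LiuWilde} and $N=\sigma_0^{-1/2}\sigma_1\sigma_0^{-1/2}$ in the second. These matrices have different traces, by the strict Golden--Thompson inequality~\cite{Hiai}. By continuity, the posteriors also differ for all $\tau$ near $I/2$, and almost all such $\tau$ satisfy the hypotheses of both corollaries.
\end{rem}

\subsection{Universal recovery channel}

Let $\mathcal{E}$ be a channel from $A$ to $B$ with an isometric extension $V$ from $A$ to $BE$. Let $\pi$ be a state of $A$ such that $\mathcal{E}(\pi)>0$. The rotated Petz maps are
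\begin{equation}
\mathcal{R}_t(X)\coloneqq\pi^{\frac{1+it}{2}}\,\mathcal{E}^\dagger\!\left(\mathcal{E}(\pi)^{-\frac{1+it}{2}}X\,\mathcal{E}(\pi)^{-\frac{1-it}{2}}\right)\pi^{\frac{1-it}{2}},
\end{equation}
and the universal recovery channel of~\cite{Junge} is $\mathcal{R}\coloneqq\int dt\,\beta_0(t)\,\mathcal{R}_t$.

A classical channel can be reversed by rejection sampling: one guesses the missing variables uniformly at random and keeps the guess if the resulting sample is typical. The quantum version of this procedure is as follows.

\begin{cor}\label{cor:recovery}
Suppose that $V\pi V^\dagger$ and $\mathcal{E}(\pi)\otimes I_E/d_E$ do not commute and form a nonlattice pair. Let $\omega_{RB}$ be any extension of $\mathcal{E}(\pi)$. Append a maximally mixed system $E$ to each of $n$ copies of $\omega_{RB}$, and condition on a test of $(BE)^n$ with $\mathcal{C}=\{V\pi V^\dagger\}$. Then the state of $k$ copies converges to
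\begin{equation}
\int_{-\infty}^\infty dt\,\beta_0(t)\left(V\mathcal{R}_t(\omega_{RB})V^\dagger\right)^{\otimes k}.
\end{equation}
In particular, a single copy converges to $V\mathcal{R}(\omega_{RB})V^\dagger$.
\end{cor}

\begin{proof}
Apply~\eqref{eq:main} with $BE$ in place of $B$. Since $(V\pi V^\dagger)^z=V\pi^zV^\dagger$ and $\mathcal{E}^\dagger(X)=V^\dagger(X\otimes I_E)V$, we find that $K_t(\omega_{RB}\otimes I_E/d_E)K_t^\dagger=V\mathcal{R}_t(\omega_{RB})V^\dagger$.
\end{proof}

Taking $\omega_{RB}$ to be pure shows that the limit determines the whole channel $\mathcal{R}$. For the partial trace channel, which is the one relevant to conditional mutual information, the hypotheses hold for almost every $\pi$ when $B$ and $E$ are both nontrivial.

\section{Conclusion}\label{sec:conclusion}

We have shown that conditioning on an asymptotically optimal Sanov test produces the information projection for the Umegaki relative entropy, provided that this projection does not commute with the positive definite prior. In the nonlattice case, the same experiment updates a reference system by a randomly rotated map, and the rotation has density $\beta_0$. Which quantum Bayes rule applies is then decided by the systems that the test can access.

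Several questions remain. We have not identified the mixing weights in the lattice case, nor treated error levels that decay with $n$. Our null hypotheses are i.i.d., whereas the Sanov problem proposed in~\cite{LiuWilde} allows correlated ones, and it would be interesting to know whether Corollary~\ref{cor:min-change} survives in that setting. Finally, our tests are passed with exponentially small probability, so the results give interpretations and not efficient algorithms.

\appendix

\section{Notation and preliminaries}\label{app:prelim}

In all appendices, the assumptions of Theorem~\ref{thm:main} hold, $k$ is fixed, and $n$ is large. Constants denoted by $C$, or implicit in $O(\cdot)$, can depend on $\sigma$, $\mathcal{C}$, $\varepsilon$, and $k$, but not on $n$. Further dependence is indicated by a subscript. We write $\norm{\cdot}_2$ for the Hilbert--Schmidt norm, and $\Delta_\pm$ for the positive and negative parts of a Hermitian operator $\Delta=\Delta_+-\Delta_-$.

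We use the Powers--St{\o}rmer inequality~\cite{PS} and the Araki--Yamagami inequality~\cite{AY}. For $A,B\geq0$ and arbitrary $X,Y$, they state that
\begin{align}
\big\Vert A^{1/2}-B^{1/2}\big\Vert_2^2&\leq\norm{A-B}_1,\label{eq:PS}\\
\big\Vert(XX^\dagger)^{1/2}-(YY^\dagger)^{1/2}\big\Vert_2&\leq\sqrt2\norm{X-Y}_2.\label{eq:AY}
\end{align}
For states $A$ and $B$, the standard bound $-2\ln\Tr[A^{1/2}B^{1/2}]\leq D(A\|B)$ gives
\begin{equation}
\big\Vert A^{1/2}-B^{1/2}\big\Vert_2^2\leq D(A\|B).\label{eq:hellinger}
\end{equation}

We also need the Pythagorean inequality
\begin{equation}
D(\rho\|\rho_\star)\leq D(\rho\|\sigma)-D_\star\qquad\text{for all }\rho\in\mathcal{C}.\label{eq:pythagoras}
\end{equation}
To see it, set $\rho_s\coloneqq(1-s)\rho_\star+s\rho\in\mathcal{C}$ for $s\in(0,1)$. Expanding the definitions gives
\begin{equation}
(1-s)D_\star+sD(\rho\|\sigma)=D(\rho_s\|\sigma)+(1-s)D(\rho_\star\|\rho_s)+sD(\rho\|\rho_s)\geq D_\star+sD(\rho\|\rho_s).
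\end{equation}
Subtract $D_\star$, divide by $s$, and use lower semicontinuity as $s\to0$.

Since $[\rho_\star,\sigma]\neq0$, we can label the eigenvectors of $\sigma$ so that $s_1>s_2$ and $\langle e_1|\rho_\star|e_2\rangle\neq0$. Define
\begin{equation}
\kappa\coloneqq\ln(s_1/s_2)>0.
\end{equation}
Some eigenvector of $\rho_\star$ with positive eigenvalue overlaps both $|e_1\rangle$ and $|e_2\rangle$. Hence $Y_{\rho_\star}$ takes two values that differ by $\kappa$, and in particular its variance $v$ is positive. We denote the distribution function of a centered Gaussian with variance $v$ by $\Phi_v$.

Finally, we identify an operator $X$ with the vector $|X\rangle\coloneqq(I\otimes X)\sum_j|j\rangle|j\rangle$. Every extension of $\sigma$ is obtained from the purification $|\sigma^{1/2}\rangle$ by a channel acting on the purifying system. It therefore suffices to prove Theorem~\ref{thm:main} for $\omega_{RB}=|\sigma^{1/2}\rangle\!\langle\sigma^{1/2}|$. For an operator $X$ on $B^n$, set
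\begin{equation}
\Red(X)\coloneqq\Tr_{k+1,\ldots,n}\left[|X\rangle\!\langle X|\right].
\end{equation}
Then $\omega_n^{(k)}$ is the normalization of $\Red(\sqrt{T_n}\,(\sigma^{\otimes n})^{1/2})$. If a unitary $W$ acts only on copies $k+1,\ldots,n$, then $\Red(XW)=\Red(X)$.

\section{Least favorable mixture}\label{app:mixture}

\subsection{Saddle point}

By averaging over permutations, we can fix a permutation-invariant admissible test $T^\star$ with $\Tr[T^\star\sigma^{\otimes n}]=p_n$.

\begin{lem}\label{lem:saddle}
There exist $\gamma>0$ and a finitely supported probability measure $\mu$ on $\mathcal{C}$ such that, with
\begin{equation}
F\coloneqq\int d\mu(\rho)\,\rho^{\otimes n},\qquad G\coloneqq\gamma\sigma^{\otimes n},\qquad\Delta\coloneqq F-G,\qquad m\coloneqq\gamma p_n,
\end{equation}
we have $\Tr[T^\star\rho^{\otimes n}]=1-\varepsilon$ for all $\rho$ in the support of $\mu$, and
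\begin{equation}
\Tr[T^\star\Delta]=\Tr[\Delta_+]=1-\varepsilon-m.\label{eq:saddle}
\end{equation}
\end{lem}

\begin{proof}
The function $T\mapsto\min_{\rho\in\mathcal{C}}\Tr[T\rho^{\otimes n}]$ is concave, and $T=I$ is strictly feasible. By Lagrange duality and the minimax theorem, there exist $\lambda\geq0$ and $F$ in the compact convex hull of $\{\rho^{\otimes n}:\rho\in\mathcal{C}\}$ such that
\begin{equation}
p_n=\min_{0\leq T\leq I}\left\{\Tr[T\sigma^{\otimes n}]-\lambda\left(\Tr[TF]-1+\varepsilon\right)\right\}.
\end{equation}
Since $p_n>0$, we have $\lambda>0$. With $\gamma\coloneqq1/\lambda$, this equality reads $m=1-\varepsilon-\Tr[\Delta_+]$. Admissibility gives $\Tr[T^\star\Delta]\geq1-\varepsilon-m=\Tr[\Delta_+]$. The reverse inequality holds for every test, so equality holds throughout, which proves both claims.
\end{proof}

Let $P$ be the projection onto the strictly positive eigenspace of $\Delta$. By~\eqref{eq:saddle}, the test $T^\star$ acts as the identity on this eigenspace and vanishes on the strictly negative one. Consequently,
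\begin{equation}
[T^\star,\Delta]=0,\qquad(I-T^\star)\Delta=-\Delta_-,\qquad\Tr[PG]\leq\Tr[T^\star G]=m\leq1.\label{eq:slackness}
\end{equation}
Moreover, every test $T$ with $\Tr[TF]\geq1-\varepsilon$ satisfies
\begin{equation}
\Tr[(I-T)\Delta_+]+\Tr[T\Delta_-]=\Tr[\Delta_+]-\Tr[T\Delta]\leq\Tr[TG]-m.\label{eq:excess}
\end{equation}

\subsection{A universal log-likelihood observable}\label{app:Z}

We use the universal state of~\cite{Hayashi,CKR}. Let $\Pi_{\mathrm{sym}}$ project onto the symmetric subspace of $(\mathbb{C}^d\otimes\mathbb{C}^d)^{\otimes n}$, whose dimension is $d_n\leq(n+1)^{d^2}$. Let $\Omega$ be the marginal on $B^n$ of $\Pi_{\mathrm{sym}}/d_n$. Then $\Omega$ is a linear combination of permutations, so it commutes with every tensor power. Also, $\rho^{\otimes n}\leq d_n\Omega$ for every state $\rho$. Define
\begin{equation}
Z\coloneqq\ln\Omega-\ln\sigma^{\otimes n}.
\end{equation}
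We write $\Pr_\rho$ and $\mathbb{E}_\rho$ for the statistics of $Z$ in the state $\rho^{\otimes n}$. The next lemma is a version of the Gaussian approximation behind second-order hypothesis testing~\cite{Li,TH}.

\begin{lem}\label{lem:Z}
For every state $\rho$, we have $\mathbb{E}_\rho[(Z-nD(\rho\|\sigma))^4]\leq Cn^2$. If $\rho_n\to\rho_\star$, then under $\Pr_{\rho_n}$ the distribution function of $(Z-nD(\rho_n\|\sigma))/\sqrt n$ converges uniformly to $\Phi_v$.
\end{lem}

\begin{proof}
Let $E_w$, $E'_s$, and $E''_r$ be the spectral projections of $\Omega$, $\sigma^{\otimes n}$, and $\rho^{\otimes n}$, labeled by their eigenvalues. Since $E_w$ commutes with the other two, the numbers $r\Tr[E_wE'_sE''_r]$ form a probability distribution on triples $(w,s,r)$. Under it, $\ln(w/s)$ has the law of $Z$, and $\ln(r/s)$ is distributed as a sum of $n$ independent copies of $Y_\rho$.

Their difference is $\ln(w/r)$. It is at least $-\ln d_n$, and $\mathbb{E}[w/r]\leq\Tr[\Omega]=1$. Its fourth moment is therefore $O(\ln^4n)$, uniformly in $\rho$.

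The variable $Y_\rho$ has mean $D(\rho\|\sigma)$, and its fourth moment is bounded uniformly in $\rho$. Its second moment equals $\Tr[\rho(\ln\rho)^2]-2\Tr[\rho\ln\rho\ln\sigma]+\Tr[\rho(\ln\sigma)^2]$, which is continuous in $\rho$. The first claim follows from the fourth-moment bound for independent sums, and the second from Lyapunov's central limit theorem.
\end{proof}

\subsection{Concentration of the mixture}

\begin{lem}\label{lem:localization}
There is a constant $c>0$ such that $m\geq c/\sqrt n$ for all large $n$. Furthermore,
\begin{equation}
\int d\mu(\rho)\,D(\rho\|\rho_\star)=o(m).\label{eq:localization}
\end{equation}
\end{lem}

\begin{proof}
For every state $\rho$, define
\begin{equation}
x(\rho)\coloneqq\sqrt n\left(D(\rho\|\sigma)-D_\star\right),\qquad y\coloneqq\frac{nD_\star-\ln\gamma}{\sqrt n},\qquad q\coloneqq\Phi_v^{-1}(1-\varepsilon).
\end{equation}
Note that $x\geq0$ on $\mathcal{C}$. By Lemma~\ref{lem:Z},
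\begin{equation}
\Pr\nolimits_\rho\!\left[Z>\ln\gamma\pm n^{1/4}\right]=\Phi_v(x(\rho)+y)+o(1),\label{eq:clt}
\end{equation}
uniformly for $\rho$ in any sequence of neighborhoods shrinking to $\rho_\star$.

\emph{Step 1: an upper bound on acceptance probabilities.} Let $\Pi\coloneqq\{Z\leq\ln\gamma-n^{1/4}\}$. For every state $\rho$,
\begin{equation}
\Pi\rho^{\otimes n}\Pi\leq d_n\Pi\Omega\leq d_ne^{-n^{1/4}}G.
\end{equation}
Apply the triangle inequality to $\sqrt{T^\star}\,(\Pi+(I-\Pi))(\rho^{\otimes n})^{1/2}$ and use $\Tr[T^\star G]\leq1$. This gives, uniformly in $\rho$,
\begin{equation}
\Tr[T^\star\rho^{\otimes n}]\leq\Pr\nolimits_\rho\!\left[Z>\ln\gamma-n^{1/4}\right]+o(1).\label{eq:converse}
\end{equation}
Taking $\rho=\rho_\star$ and using~\eqref{eq:clt}, we conclude that $\liminf y\geq q$.

\emph{Step 2: a second-moment bound.} Let $J\coloneqq(Z-\ln\gamma)_+/\sqrt n$. It commutes with $G=\Omega e^{-(Z-\ln\gamma)}$, and $\Tr[J^2G]\leq\sup_{u\geq0}u^2e^{-u}\leq1$. By~\eqref{eq:slackness}, we have $\Tr[J^2(I-T^\star)\Delta]\leq0$, and so
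\begin{equation}
\Real\Tr[J^2(I-T^\star)F]\leq\Tr[GJ^2(I-T^\star)]\leq1.\label{eq:virial1}
\end{equation}
Let $\rho$ be in the support of $\mu$, and set $a\coloneqq(x(\rho)+y)_+$. Lemma~\ref{lem:Z} gives $\mathbb{E}_\rho[(J-a)^4]\leq C$, and hence $\mathbb{E}_\rho[(J^2-a^2)^2]^{1/2}\leq C(1+a)$. Since $\Tr[(I-T^\star)\rho^{\otimes n}]=\varepsilon$, the Cauchy--Schwarz inequality yields
\begin{equation}
\Real\Tr[J^2(I-T^\star)\rho^{\otimes n}]\geq\varepsilon a^2-C(1+a).
\end{equation}
Integrating and comparing with~\eqref{eq:virial1}, we obtain $\int d\mu\,a^2\leq C$. As $y$ is bounded from below, it follows that
\begin{equation}
\int d\mu\,x^2\leq C.\label{eq:second-moment}
\end{equation}
In particular, the set $\mathcal{C}_n\coloneqq\{\rho\in\mathcal{C}:x(\rho)\leq n^{1/4}\}$ has $\mu$-measure tending to one. By~\eqref{eq:pythagoras} and Pinsker's inequality, it shrinks to $\rho_\star$.

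\emph{Step 3: convergence of the first moment.} The projection $\Pi'\coloneqq\{Z>\ln\gamma+n^{1/4}\}$ satisfies $\Tr[\Pi'G]\leq e^{-n^{1/4}}$ and $\Tr[\Pi'\Delta]\leq\Tr[\Delta_+]\leq1-\varepsilon$. Using~\eqref{eq:clt} on $\mathcal{C}_n$, we get
\begin{equation}
\int d\mu\,\Phi_v(x+y)\leq\Phi_v(q)+o(1).
\end{equation}
Since $x\geq0$, $\liminf y\geq q$, and $\Phi_v$ is strictly increasing, this forces $y\to q$ and $x\to0$ in $\mu$-probability. The bound~\eqref{eq:second-moment} provides uniform integrability, so $\int d\mu\,x\to0$. By~\eqref{eq:pythagoras},
\begin{equation}
\int d\mu(\rho)\,D(\rho\|\rho_\star)=o(n^{-1/2}).\label{eq:first-moment}
\end{equation}

\emph{Step 4: a lower bound on $m$.} Since $[\rho_\star,\ln\sigma]\neq0$, there is a Hermitian $H$ with $\Tr[i[H,\rho_\star]\ln\sigma]=1$. Define
\begin{equation}
\rho_\theta\coloneqq e^{i\theta H}\rho e^{-i\theta H},\qquad H_n\coloneqq\sum_{i=1}^nH_i,\qquad g(\theta)\coloneqq\int d\mu(\rho)\Tr[T^\star\rho_\theta^{\otimes n}],
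\end{equation}
where $H_i$ acts on copy $i$. Fix $b>0$. Entropy is unitarily invariant, so $x(\rho_{b/\sqrt n})=x(\rho)-b+o(1)$, uniformly on $\mathcal{C}_n$. Equations~\eqref{eq:clt} and~\eqref{eq:converse}, together with Step~3, then give
\begin{equation}
g(b/\sqrt n)\leq\Phi_v(q-b)+o(1).
\end{equation}
The second derivative of $\rho_\theta^{\otimes n}$ is $-[H_n,[H_n,\rho_\theta^{\otimes n}]]$, and we may subtract from $H_n$ its mean. The centered observable has fourth moment $O(n^2)$, so the Cauchy--Schwarz inequality gives $|g''(\theta)|\leq Cn$. Since $g(0)=\Phi_v(q)$, Taylor's theorem implies that
\begin{equation}
\limsup_{n\to\infty}\frac{g'(0)}{\sqrt n}\leq\frac{\Phi_v(q-b)-\Phi_v(q)}{b}+Cb.
\end{equation}
The right-hand side is negative for small $b$. On the other hand, $[T^\star,\Delta]=0$ gives
\begin{equation}
g'(0)=\Tr[T^\star\,i[H_n,F]]=\Tr[T^\star\,i[H_n,G]].
\end{equation}
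Because $\sigma>0$, we have $\pm i[H_n,G]\leq CnG$, and so $|g'(0)|\leq Cnm$. Thus $m\geq c/\sqrt n$, and~\eqref{eq:localization} follows from~\eqref{eq:first-moment}.
\end{proof}

\section{Ladder operator and the boundary layer}\label{app:ladder}

\subsection{Construction of the ladder operator}

\begin{lem}\label{lem:ladder}
There is a partial isometry $U$, acting only on copies $k+1,\ldots,n$, such that $UG=e^\kappa GU$ and
\begin{equation}
\delta\coloneqq\max\left\{\big\Vert F^{1/2}(I-U)\big\Vert_2,\ \big\Vert F^{1/2}(I-U^\dagger)\big\Vert_2,\ n^{-1/2}\right\}=o(\sqrt m).
\end{equation}
\end{lem}

\begin{proof}
Let $L\coloneqq|e_2\rangle\!\langle e_1|/\langle e_1|\rho_\star|e_2\rangle$, so that $\Tr[L\rho_\star]=1$ and $L\sigma=e^\kappa\sigma L$. The average $S\coloneqq\frac{1}{n-k}\sum_{i>k}L_i$ satisfies $\norm{S}_\infty\leq C$ and $SG=e^\kappa GS$. Write its polar decomposition as $S=U|S|=|S^\dagger|U$, with $U$ vanishing on the kernel of $S$. Since $|S|$ commutes with $G$, we have $UG=e^\kappa GU$.

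By independence of the copies, Pinsker's inequality, and Lemma~\ref{lem:localization},
\begin{equation}
\big\Vert F^{1/2}(I-S)\big\Vert_2^2=\int d\mu(\rho)\left|\Tr[L(\rho-\rho_\star)]\right|^2+O(1/n)=o(m).
\end{equation}
The same estimate holds for $S^\dagger$. Now observe that
\begin{equation}
I-U=(I-S)-(I-|S^\dagger|)U,\qquad(I-|S^\dagger|)^2\leq(I-SS^\dagger)^2,\qquad I-SS^\dagger=(I-S^\dagger)+(I-S)S^\dagger.
\end{equation}
These relations give $\Vert F^{1/2}(I-U)\Vert_2=o(\sqrt m)$. Exchanging $S$ and $S^\dagger$ gives the estimate for $U^\dagger$. Finally, $1/n=o(m)$ by Lemma~\ref{lem:localization}.
\end{proof}

\subsection{An exact formula for the conditional vector}

Set $\eta\coloneqq\delta/\sqrt m$, which is positive and tends to zero. To control the small eigenvalues of $\Delta_+$, we regularize it as
\begin{equation}
\Theta\coloneqq\Delta_++\eta PGP.
\end{equation}
On the Hilbert--Schmidt space of operators $X$ with $X=PX$, define the self-adjoint superoperator
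\begin{equation}
\Lambda X\coloneqq X\ln G-(\ln\Theta)X,\qquad\text{so that}\qquad e^{z\Lambda}X=\Theta^{-z}XG^z.
\end{equation}
The relation $UG=e^\kappa GU$ implies that, for every function $g$,
\begin{equation}
g(\Lambda)(XU)=\left(g(\Lambda+\kappa)X\right)U.\label{eq:intertwine}
\end{equation}

The vector of interest is $\xi\coloneqq PG^{1/2}$, which satisfies $\norm{\xi}_2^2\leq m$ and $e^{-\Lambda/2}\xi=\Theta^{1/2}$. Since $PG+\Delta_+=PF$, we have
\begin{equation}
\zeta\coloneqq\left(e^{\Lambda/2}+e^{-\Lambda/2}\right)\xi=\Theta^{-1/2}(PG+\Theta)=\Theta^{-1/2}(PF+\eta PGP).\label{eq:zeta}
\end{equation}
With $f$ as in~\eqref{eq:f}, this means that $\xi=f(\Lambda)\zeta$. We define the translates of $\xi$ by
\begin{equation}
\xi_j\coloneqq f(\Lambda+j\kappa)\zeta,\qquad j=0,1,2,\ldots.
\end{equation}

\begin{lem}\label{lem:translate}
There is a unitary $W$, acting only on copies $k+1,\ldots,n$, such that
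\begin{equation}
\norm{\xi_jW^j-\xi}_2\leq5j\sqrt{\eta m}\qquad\text{for all }j\geq0.\label{eq:translate}
\end{equation}
Furthermore, $\Vert\Theta^{1/2}(I-U)\Vert_2=O(\sqrt m)$.
\end{lem}

\begin{proof}
For $\eta\leq1$, we have $PFP=\Delta_++PGP\leq\Theta/\eta$, and so $\Vert\Theta^{-1/2}PF^{1/2}\Vert_\infty\leq\eta^{-1/2}$. Also, $\eta PGP\leq\Theta$ gives $\Vert\Theta^{-1/2}\eta PGP\Vert_2^2\leq\eta\Tr[PG]\leq\eta m$. By~\eqref{eq:zeta},
\begin{equation}
\max\left\{\norm{\zeta(I-U)}_2,\ \big\Vert\zeta(I-U^\dagger)\big\Vert_2\right\}\leq\eta^{-1/2}\delta+2\sqrt{\eta m}=3\sqrt{\eta m}.\label{eq:zeta-invariant}
\end{equation}
Since $I-UU^\dagger=(I-U^\dagger)+(I-U)U^\dagger$, we also have $\Vert\zeta(I-UU^\dagger)\Vert_2\leq6\sqrt{\eta m}$.

Extend $U$ to a unitary $W$ on copies $k+1,\ldots,n$, so that $U=UU^\dagger W$. By~\eqref{eq:intertwine}, we have $\xi_{j+1}U=f(\Lambda+j\kappa)(\zeta U)$. Right multiplication by $UU^\dagger$ commutes with $\Lambda$, and $0<f\leq1/2$. Therefore
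\begin{equation}
\norm{\xi_{j+1}W-\xi_j}_2\leq\big\Vert\xi_{j+1}(I-UU^\dagger)\big\Vert_2+\norm{\xi_{j+1}U-\xi_j}_2\leq3\sqrt{\eta m}+\tfrac32\sqrt{\eta m}.
\end{equation}
Summing over $j$ proves~\eqref{eq:translate}.

For the last claim, note that $\Theta^{1/2}=f_{\mathrm{FD}}(\Lambda)\zeta$, where $f_{\mathrm{FD}}(u)\coloneqq(1+e^u)^{-1}$. By~\eqref{eq:intertwine},
\begin{equation}
\Theta^{1/2}U-\Theta^{1/2}=f_{\mathrm{FD}}(\Lambda-\kappa)(\zeta U-\zeta)+\left(f_{\mathrm{FD}}(\Lambda-\kappa)-f_{\mathrm{FD}}(\Lambda)\right)\zeta.
\end{equation}
The first term is bounded by~\eqref{eq:zeta-invariant}. The second has norm at most $\sinh(\kappa/2)\norm{\xi}_2$, because
\begin{equation}
0\leq f_{\mathrm{FD}}(u-\kappa)-f_{\mathrm{FD}}(u)=2\sinh(\kappa/2)f(u)f(u-\kappa)\leq\sinh(\kappa/2)f(u).\qedhere
\end{equation}
\end{proof}

\subsection{Reduction to a projection}

\begin{lem}\label{lem:stability}
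Every asymptotically optimal sequence satisfies $\Vert\sqrt{T_n}\,G^{1/2}-\xi\Vert_2=o(\sqrt m)$. In particular, $\norm{\xi}_2^2=(1+o(1))m$.
\end{lem}

\begin{proof}
Let $X\coloneqq\sqrt{T_n}-P$. It is Hermitian, with $\norm{X}_\infty\leq1$ and $\Vert XG^{1/2}\Vert_2=O(\sqrt m)$. Using $(I-\sqrt{T_n})^2\leq I-T_n$, together with~\eqref{eq:excess} and~\eqref{eq:optimal}, we find that
\begin{equation}
\big\Vert X|\Delta|^{1/2}\big\Vert_2^2\leq\Tr[(I-T_n)\Delta_+]+\Tr[T_n\Delta_-]=o(m).\label{eq:gap-small}
\end{equation}
Since $GU=e^{-\kappa/2}G^{1/2}UG^{1/2}$ and $G=F-\Delta$, the Cauchy--Schwarz inequality gives
\begin{align}
\left(1-e^{-\kappa/2}\right)\big\Vert XG^{1/2}\big\Vert_2^2&\leq\left|\Tr[XG(I-U)X]\right|\\
&\leq\delta\,\big\Vert XF^{1/2}\big\Vert_2+\big\Vert X|\Delta|^{1/2}\big\Vert_2\,\big\Vert|\Delta|^{1/2}(I-U)X\big\Vert_2.\label{eq:coercive}
\end{align}
From $F\leq|\Delta|+G$, we get $\Vert XF^{1/2}\Vert_2=O(\sqrt m)$. From $|\Delta|=2\Delta_+-\Delta\leq2\Theta+G$, Lemma~\ref{lem:translate}, and $G^{1/2}U=e^{-\kappa/2}UG^{1/2}$, we get
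\begin{equation}
\big\Vert|\Delta|^{1/2}(I-U)X\big\Vert_2^2\leq2\big\Vert\Theta^{1/2}(I-U)\big\Vert_2^2+4\big\Vert G^{1/2}X\big\Vert_2^2=O(m).
\end{equation}
By Lemma~\ref{lem:ladder} and~\eqref{eq:gap-small}, the expression in~\eqref{eq:coercive} is thus $o(m)$.
\end{proof}

\section{Factoring out a fixed number of copies}\label{app:factor}

\begin{lem}\label{lem:factor}
For every $l\in\mathbb{N}$, there is a positive semidefinite operator of the form $\widetilde\Theta=\rho_\star^{\otimes(k+l)}\otimes\Theta'$ such that, for all large $n$,
\begin{equation}
\big\Vert\Theta^{1/2}-\widetilde\Theta^{1/2}\big\Vert_2^2\leq C_l\,m.
\end{equation}
\end{lem}

\begin{proof}
Define the unital completely positive maps $\mathsf{E}_i(X)\coloneqq I_i\otimes\Tr_i[(\rho_\star)_iX]$, where $(\rho_\star)_i$ acts on copy $i$. Let $\rho$ be in the support of $\mu$. By convexity of $\mathcal{C}$ and Lemma~\ref{lem:saddle}, the function
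\begin{equation}
[0,1]\ni s\mapsto\Tr\!\left[T^\star\left((1-s)\rho+s\rho_\star\right)^{\otimes n}\right]
\end{equation}
is minimized at $s=0$. By permutation invariance, its derivative there equals $n\Tr[(\mathsf{E}_i(T^\star)-T^\star)\rho^{\otimes n}]$, which is therefore nonnegative. Together with $\rho_\star\leq\Vert\sigma^{-1}\Vert_\infty\sigma$, this gives
\begin{equation}
\Tr[\mathsf{E}_i(T^\star)F]\geq1-\varepsilon,\qquad\Tr[\mathsf{E}_i(T^\star)G]\leq\Vert\sigma^{-1}\Vert_\infty\,m.
\end{equation}
Let $T$ be either $T^\star$ or $\mathsf{E}_i(T^\star)$. Using $F\leq\Delta_++G$ and then~\eqref{eq:excess}, we obtain
\begin{equation}
\big\Vert(T-P)F^{1/2}\big\Vert_2^2\leq\Tr[(I-T)\Delta_+]+2\Tr[TG]+2\Tr[PG]=O(m).\label{eq:influence}
\end{equation}

Now define $\widetilde F\coloneqq\rho_\star^{\otimes(k+l)}\otimes\int d\mu(\rho)\,\rho^{\otimes(n-k-l)}$. By~\eqref{eq:hellinger}, joint convexity of relative entropy, and~\eqref{eq:localization},
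\begin{equation}
\big\Vert F^{1/2}-\widetilde F^{1/2}\big\Vert_2^2\leq(k+l)\int d\mu(\rho)\,D(\rho\|\rho_\star)\leq C_l\,m.\label{eq:F-close}
\end{equation}
Hence $\Vert(T^\star-\mathsf{E}_i(T^\star))\widetilde F^{1/2}\Vert_2\leq C_l\sqrt m$. For $i\leq k+l$, we have $\Tr[\widetilde F\,\mathsf{E}_i(X)]=\Tr[\widetilde FX]$. The Kadison--Schwarz inequality then shows that $\mathsf{E}_i$ does not increase the seminorm $X\mapsto\Vert X\widetilde F^{1/2}\Vert_2$. Setting $\widetilde T\coloneqq\mathsf{E}_1\cdots\mathsf{E}_{k+l}(T^\star)$, we have
\begin{equation}
T^\star-\widetilde T=\sum_{i=1}^{k+l}\mathsf{E}_1\cdots\mathsf{E}_{i-1}\!\left(T^\star-\mathsf{E}_i(T^\star)\right),
\end{equation}
and so $\Vert(T^\star-\widetilde T)\widetilde F^{1/2}\Vert_2\leq C_l\sqrt m$. Combining this with~\eqref{eq:influence} and~\eqref{eq:F-close} gives
\begin{equation}
\big\Vert PF^{1/2}-\widetilde T\widetilde F^{1/2}\big\Vert_2\leq C_l\sqrt m.
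\end{equation}
The test $\widetilde T$ acts trivially on the first $k+l$ copies, so $\widetilde\Theta\coloneqq\widetilde T\widetilde F\widetilde T$ has the required form. By~\eqref{eq:AY}, $\Vert(PFP)^{1/2}-\widetilde\Theta^{1/2}\Vert_2\leq C_l\sqrt m$. Finally, $PFP-\Theta=(1-\eta)PGP$ has trace norm at most $m$, so~\eqref{eq:PS} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

By Lemma~\ref{lem:stability}, it suffices to study $\Red(\xi)/\norm{\xi}_2^2$. We fix $l\in\mathbb{N}$ and $N\geq\max\{1,2/\kappa\}$. We shall take the limits $n\to\infty$, $N\to\infty$, and $l\to\infty$, in this order.

\subsection{Comparison with a product operator}

Let $\widetilde\Theta$ be as in Lemma~\ref{lem:factor}, and define $\widetilde\Lambda$ in the same way as $\Lambda$, with $\widetilde\Theta$ in place of $\Theta$. For $j\in\mathbb{Z}$, set
\begin{equation}
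\chi_j\coloneqq f(\Lambda+j\kappa)\Theta^{1/2},\qquad\widetilde\chi_j\coloneqq f(\widetilde\Lambda+j\kappa)\widetilde\Theta^{1/2}.
\end{equation}
The Fourier representation
\begin{equation}
f(u)=\int_{-\infty}^\infty ds\,\frac{e^{-isu}}{2\cosh(\pi s)}\label{eq:fourier}
\end{equation}
gives
\begin{equation}
\chi_j-\widetilde\chi_j=\int_{-\infty}^\infty ds\,e^{-isj\kappa}\,\Upsilon(s),\qquad\Upsilon(s)\coloneqq\frac{\left(\Theta^{\frac12+is}-\widetilde\Theta^{\frac12+is}\right)G^{-is}}{2\cosh(\pi s)}.
\end{equation}
The function $u\mapsto u^{1+2is}$ on $[0,\infty)$ has Lipschitz constant $\sqrt{1+4s^2}$. Expanding in eigenbases of $\Theta$ and $\widetilde\Theta$ and using Lemma~\ref{lem:factor}, we find that
\begin{equation}
\norm{\Upsilon(s)}_2\leq C_l\sqrt m\;\frac{\sqrt{1+4s^2}}{\cosh(\pi s)}.
\end{equation}
Divide the real line into intervals $\mathcal{I}$ of length $2\pi/\kappa$. Parseval's identity on each interval, followed by the triangle inequality, yields
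\begin{equation}
\Bigg(\sum_{j\in\mathbb{Z}}\norm{\chi_j-\widetilde\chi_j}_2^2\Bigg)^{1/2}\leq\frac{2\pi}{\kappa}\sum_{\mathcal{I}}\sup_{s\in\mathcal{I}}\norm{\Upsilon(s)}_2\leq C_l\sqrt m.
\end{equation}
Next, we use $f(u)\leq e^{-|u|/2}$. For $j\geq0$, the vector $\xi_j-\chi_j=f(\Lambda+j\kappa)e^{\Lambda/2}\xi$ has norm at most $e^{-j\kappa/2}\sqrt m$. For $j<0$, the vector $\chi_j=f(\Lambda+j\kappa)e^{-\Lambda/2}\xi$ has norm at most $e^{j\kappa/2}\sqrt m$. Altogether,
\begin{equation}
\sum_{j\geq0}\norm{\xi_j-\widetilde\chi_j}_2^2+\sum_{j<0}\norm{\widetilde\chi_j}_2^2\leq C_l\,m.\label{eq:total-error}
\end{equation}

\subsection{Averaging over translates}

The total error in~\eqref{eq:total-error} is of order $m$, while each translate has squared norm close to $m$. Averaging over many translates therefore makes the error negligible. Let $w_j\coloneqq e^{-|j|/N}$, and consider the following two sequences of operators, indexed by $j\in\mathbb{Z}$:
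\begin{equation}
\mathbf{a}_j\coloneqq\begin{cases}\sqrt{w_j}\,\xi W^{-j}&j\geq0,\\0&j<0,\end{cases}\qquad\mathbf{b}_j\coloneqq\sqrt{w_j}\,\widetilde\chi_j.
\end{equation}
In the direct sum of Hilbert--Schmidt spaces, Lemmas~\ref{lem:translate} and~\ref{lem:stability} and the bound~\eqref{eq:total-error} give
\begin{equation}
\norm{\mathbf{a}}^2\geq N(1-o(1))m,\qquad\norm{\mathbf{a}-\mathbf{b}}\leq\sqrt{C_lm}+5\sqrt{\eta m}\,\Bigg(\sum_{j\geq0}j^2w_j\Bigg)^{1/2}.
\end{equation}
Now trace out the index $j$ and the last $n-k$ copies. Since $\Red(\xi W^{-j})=\Red(\xi)$, the vector $\mathbf{a}$ reduces to a multiple of $\Red(\xi)$. The vector $\mathbf{b}$ reduces to
\begin{equation}
\Sigma\coloneqq\sum_{j\in\mathbb{Z}}w_j\Red(\widetilde\chi_j).
\end{equation}
The normalized pure states differ by at most $4\norm{\mathbf{a}-\mathbf{b}}/\norm{\mathbf{a}}$ in trace norm. Since $\eta\to0$, we conclude that
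\begin{equation}
\limsup_{n\to\infty}\norm{\frac{\Red(\xi)}{\norm{\xi}_2^2}-\frac{\Sigma}{\Tr[\Sigma]}}_1\leq\frac{C_l}{\sqrt N}.\label{eq:compare}
\end{equation}

\subsection{Evaluation of the average}

The operator $\widetilde\Theta^{1/2}$ is a tensor product over the first $k$ copies, the next $l$ copies, and the remaining ones. Correspondingly, $\widetilde\Lambda$ is a sum of three commuting terms, where we include $\ln\gamma$ in the third. On a single copy, the superoperator $X\mapsto X\ln\sigma-(\ln\rho_\star)X$ has eigenvectors $|\varphi_i\rangle\!\langle e_j|$, and its spectral distribution in the vector $\rho_\star^{1/2}$ is the law of $-Y_{\rho_\star}$.

Decompose $(\rho_\star^{1/2})^{\otimes k}=\sum_\lambda\phi_\lambda$ into eigenvectors of the first term, with distinct eigenvalues $\lambda$. Then
\begin{equation}
\sum_\lambda e^{-it\lambda/2}\phi_\lambda=\left(K_t\sigma^{1/2}\right)^{\otimes k},\qquad\omega_t^{\otimes k}=\sum_{\lambda,\lambda'}e^{-it(\lambda-\lambda')/2}|\phi_\lambda\rangle\!\langle\phi_{\lambda'}|.\label{eq:omega-t}
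\end{equation}
Let $Y^{(l)}$ be a sum of $l$ independent copies of $-Y_{\rho_\star}$. Let $\nu$ be the spectral measure of the third term in the vector $\Theta'^{1/2}$; it is finitely supported. Taking the partial trace, we obtain
\begin{equation}
\Red(\widetilde\chi_j)=\int d\nu(u)\,\mathbb{E}\!\left[Q(u+Y^{(l)}+j\kappa)\right],\qquad Q(u)\coloneqq\sum_{\lambda,\lambda'}f(u+\lambda)f(u+\lambda')|\phi_\lambda\rangle\!\langle\phi_{\lambda'}|.
\end{equation}
The function $Q$ does not depend on $n$. It is a Schwartz function satisfying $\norm{Q(u)}_1\leq Ce^{-|u|}$. Define the periodic function
\begin{equation}
Q_l(u)\coloneqq\kappa\sum_{j\in\mathbb{Z}}\mathbb{E}\!\left[Q(u+Y^{(l)}+j\kappa)\right].
\end{equation}
Since $\kappa N\geq2$, we have
\begin{equation}
\left|w_je^{|u|/(\kappa N)}-1\right|\leq\frac{|u+j\kappa|}{\kappa N}\,e^{|u+j\kappa|/2}.
\end{equation}
The variable $Y^{(l)}$ is bounded for fixed $l$, and so
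\begin{equation}
\kappa\Sigma=\int d\nu(u)\,e^{-|u|/(\kappa N)}\left(Q_l(u)+E(u)\right),\qquad\sup_u\norm{E(u)}_1\leq\frac{C_l}{N}.\label{eq:Sigma}
\end{equation}

Let $\widehat Q(\vartheta)\coloneqq\int du\,e^{-i\vartheta u}Q(u)$, and let $g$ be the characteristic function of $-Y_{\rho_\star}$. The Poisson summation formula gives the absolutely convergent series
\begin{equation}
Q_l(u)=\sum_{p\in\mathbb{Z}}\widehat Q(2\pi p/\kappa)\,e^{2\pi ipu/\kappa}\,g(2\pi p/\kappa)^l.\label{eq:poisson}
\end{equation}
We now distinguish two cases.

\emph{Nonlattice case.} Here $|g(\vartheta)|<1$ for $\vartheta\neq0$. By dominated convergence, $Q_l(u)\to\widehat Q(0)$ uniformly in $u$ as $l\to\infty$. Plancherel's theorem and~\eqref{eq:fourier} give
\begin{equation}
\int_{-\infty}^\infty du\,f(u+\lambda)f(u+\lambda')=\int_{-\infty}^\infty ds\,\frac{\pi\,e^{-is(\lambda-\lambda')}}{2\cosh^2(\pi s)}=\int_{-\infty}^\infty dt\,\beta_0(t)\,e^{-it(\lambda-\lambda')/2}.
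\end{equation}
By~\eqref{eq:omega-t}, it follows that $\widehat Q(0)=\int dt\,\beta_0(t)\,\omega_t^{\otimes k}$. In this case, let $\mathcal{K}$ be the set consisting of this one state.

\emph{Lattice case.} Let $h>0$ be the largest number such that the values of $-Y_{\rho_\star}$ lie in a set $y_0+h\mathbb{Z}$. Two of these values differ by $\kappa$, so $\kappa\in h\mathbb{Z}$. We have $g(\vartheta)=e^{i\vartheta y_0}$ for $\vartheta\in(2\pi/h)\mathbb{Z}$, and $|g(\vartheta)|<1$ otherwise. Applying dominated convergence to~\eqref{eq:poisson}, and then Poisson summation with spacing $h$, we find that
\begin{equation}
\lim_{l\to\infty}\sup_u\Bigg\Vert Q_l(u)-h\sum_{p\in\mathbb{Z}}Q(u+ly_0+ph)\Bigg\Vert_1=0.
\end{equation}
All the eigenvalues $\lambda$ lie in one coset of $h\mathbb{Z}$. For each real $u$, the sum $\sum_pf(u+\lambda+ph)f(u+\lambda'+ph)$ is therefore the autocorrelation, at lag $\lambda-\lambda'$, of one summable sequence. By Parseval's identity, it equals $\int_0^{4\pi/h}dt\,b_u(t)\,e^{-it(\lambda-\lambda')/2}$ for a function $b_u\geq0$. The integral of $b_u$ is the autocorrelation at lag zero, which is at least $f(h)^2$. In this case, let $\mathcal{K}$ be the closed convex hull of $\{\omega_t^{\otimes k}:t\in\mathbb{R}\}$. By~\eqref{eq:omega-t}, the operator $h\sum_pQ(u+ph)$ is an element of $\mathcal{K}$ multiplied by a number at least $hf(h)^2$.

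In both cases, there are constants $c_0>0$ and $\epsilon_l\to0$, independent of $n$ and $N$, with the following property. For each $u$, there exist $c_u\geq c_0$ and $\Psi_u\in\mathcal{K}$ such that $\norm{Q_l(u)-c_u\Psi_u}_1\leq\epsilon_l$. Since $\mathcal{K}$ is convex, substituting this into~\eqref{eq:Sigma} and normalizing gives
\begin{equation}
\min_{\Psi\in\mathcal{K}}\norm{\frac{\Sigma}{\Tr[\Sigma]}-\Psi}_1\leq\frac{2}{c_0}\left(\epsilon_l+\frac{C_l}{N}\right).
\end{equation}
Combining this bound with~\eqref{eq:compare} and Lemma~\ref{lem:stability}, we arrive at
\begin{equation}
\limsup_{n\to\infty}\,\min_{\Psi\in\mathcal{K}}\norm{\omega_n^{(k)}-\Psi}_1\leq\frac{C_l}{\sqrt N}+\frac{2}{c_0}\left(\epsilon_l+\frac{C_l}{N}\right).
\end{equation}
The right-hand side vanishes as $N\to\infty$ and then $l\to\infty$. This proves the second part of Theorem~\ref{thm:main} and the first claim of the first part. Equation~\eqref{eq:gibbs} follows because $\Tr_R[\omega_t]=\rho_\star$ for every $t$. \qed

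\end{document}
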